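# DENSITY ESTIMATION WITHOUT A BOUNDARY MODEL: ONE ESTIMATOR FOR UNKNOWN SUPPORTS, POLES AND TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A boundary correction usually has to be told where the support ends and whether the density has a pole there. Marron and Ruppert (1993) asked how far the choice of correction can be automated. In any fixed dimension $d$, we construct one estimator, itself a probability density, that obeys a local oracle inequality for every density $f$. The inequality holds simultaneously on all bounded regions defined by a fixed number of polynomial inequalities of fixed degree. On each region, the squared Hellinger error is bounded by a multiple of the squared error of the best degree-$k$ polynomial approximation to $\sqrt f$ there, plus $O\{(k^d+\log n)/n\}$. The behavior of $f$ outside the region does not enter, and the logarithm cannot be removed.

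The estimator therefore exploits every polynomial transformation of fixed degree without selecting one. For Hölder densities multiplied by powers of unknown boundary functions, it attains the minimax $L_1$ rate, up to a constant when the interior term strictly dominates and up to logarithms otherwise. For densities whose logarithm is smooth relative to a slowly varying bandwidth matrix, it is locally minimax up to a logarithm. On unknown bounded convex supports we find the exact order of that local minimax risk.

*Key words and phrases:* Adaptive estimation, boundary bias, convex support, Hellinger distance, local oracle inequality, pole at boundary, sleeping experts.

**1. Introduction.** Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Near the edge of the support, a kernel window averages over places where $f$ behaves quite differently, and the estimate is biased. Marron and Ruppert (1993) reduced this bias on an interval by transforming the data, which keeps the estimate a true density. They gave one algorithm for finite endpoint values, a second for poles, and a third for one of each. They left open whether the data could make the choice.

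In several dimensions the choice is much harder. The support may be unknown, its boundary may have corners or cusps, and the order of a pole may vary along it. We therefore ask for a property that does not mention boundaries: *the accuracy of the estimator on a set should depend only on the behavior of $f$ on that set.* Write

$$P(S)=\int_S f,\qquad H_S^2(f_1,f_2)=\int_S\big(\sqrt{f_1}-\sqrt{f_2}\big)^2,\qquad \beta_k(S)=\inf_{\deg p\le k}\int_S\big(\sqrt f-p\big)^2 .$$

Unlike integrated squared error, $H_S^2$ is finite at every pole. Our main result is a density estimator $\hat f$ such that, for every $f$ and with high probability,

$$H_S^2(\hat f,f)\le 134\,\beta_k(S)+C\,\frac{k^d+\log n}{n}.\tag{1.1}$$

This holds at once for all $k$ and for all simplices, ellipsoids and other bounded regions $S$ of a given algebraic complexity.

Apart from the term $(\log n)/n$, the right side is the usual bias and variance bound for a statistician who is told $S$ and $k$. The region may be arbitrarily thin, may touch the boundary, and may lie next to a pole or to a set where $f$ is too rough to estimate. In this sense $\hat f$ has no boundary bias.

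The construction has three steps. Half of the sample generates a finite list of sets. Polynomial candidates for $f$ are placed on each listed set. The other half is then used to glue these overlapping, conflicting candidates into one density.

Section 2 treats gluing. Section 3 defines $\hat f$ and states (1.1) and its limits. Section 4 treats transformations, Section 5 poles on unknown boundaries, and Section 6 general supports. Earlier work is discussed in Section 7, and the proofs are in the Appendix. Throughout, $n\ge8$, and $|S|$ is Lebesgue measure.

**2. Gluing local estimators.** A *candidate* consists of a Borel set $S_j$, a function $\phi_j\ge0$ that vanishes off $S_j$ and has $\int\phi_j\le1$, and a weight $\pi_j>0$. Suppose that there are finitely many candidates and that $\sum\pi_j\le1$. The sets may overlap in any way. Let $Y_1,\dots,Y_m$ be a sample from $f$, independent of the candidates.

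**Algorithm G—for Gluing**

(1) Set $w_j=\pi_j$. Carry out Steps (2) and (3) for $t=1,\dots,m$.

(2) Put $W=\sum w_j1_{S_j}$ and $Q=\sum w_j\phi_j$. Find a probability density $\lambda=\lambda_t$ and a real number $\kappa$ such that, almost everywhere,
$$Q=(W+\kappa)\lambda,\qquad W+\kappa\ge0.\tag{2.1}$$

(3) Let $\psi_j=(\phi_j-\lambda)/(\phi_j+\lambda)$ on $S_j$, reading $0/0$ as $-1$, and let $\psi_j=0$ elsewhere. Multiply $w_j$ by $1+G_j/80$, where
$$G_j=\psi_j(Y_t)-\tfrac12\int_{S_j}(\phi_j-\lambda).$$

(4) Return $\bar\lambda=m^{-1}\sum_t\lambda_t$.

If $\kappa=0$, then $\lambda(x)$ is the weighted mean of the candidates defined at $x$. Rescaling that mean to integrate to one could carry errors from one set to another. The additive constant $\kappa$ normalizes it without this effect.

**Theorem 1.** *Problem (2.1) always has a solution. For every density $f$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
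$$H^2_{S_j}(\bar\lambda,f)\le100\,H^2_{S_j}(\phi_j,f)+\frac{2560}{m}\log\frac1{\delta\pi_j}\qquad\text{for all }j.$$

**3. A proposal that needs no boundary model.** A *region of order $q$* is a bounded set $\{v_1>0,\dots,v_q>0\}$, where the $v_i$ are polynomials of degree at most $q$ with arbitrary coefficients. The next algorithm has two caps, $\bar q$ and $\bar k$, whose only purpose is to limit computation.

**Algorithm A—for Automatic boundary correction**

(1) For each $q\le\bar q$, put $\nu=\binom{q+d}{d}$, and skip $q$ if $4\nu>\lfloor n/2\rfloor$. Call a polynomial of degree at most $q$ *anchored* if its coefficient vector has length one and it vanishes at $\nu-1$ of the first $\lfloor n/2\rfloor$ observations. List in $\mathcal L_q$ all sets $\{z_1>0,\dots,z_{q\nu}>0\}$ with the $z_i$ anchored, allowing repetitions.

(2) Let $R=\lfloor\log_2(n/4)\rfloor$. From the remaining observations form disjoint batches of sizes $2,4,\dots,2^R$. Set $\hat f_0=0$, and carry out Steps (3) and (4) for $i=1,\dots,R$.

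(3) Take every $q$, every $S\in\mathcal L_q$, every $0\le k\le\bar k$ and every $\rho\in\{2,1,\dots,2^{1-R}\}$. Let $V\subset L_2(S)$ consist of the polynomials of degree at most $k$ if $S$ is bounded, and let $V=\{0\}$ otherwise. Put $N=\dim V$, and let $p_0$ be the projection of $\hat f_{i-1}^{1/2}$ on $V$.

In orthonormal coordinates, take all points $p$ of the lattice $p_0+\rho(40\sqrt N)^{-1}\mathbb Z^N$ within distance $\rho$ of $p_0$. If $N=0$, take $p=0$. Each point gives a candidate on $S$, with
$$\phi=\frac{p^21_S}{\max(1,\|p\|^2)},\qquad \pi=\frac{2^{-q-k-1}e^{-6N}}{(R+1)\,\#\mathcal L_q}.$$

(4) Apply Algorithm G to all these candidates and the $i$th batch. Call the result $\hat f_i$.

(5) Return $\hat f=\hat f_R$.

**Theorem 2.** *Let $f$ be any density on $\mathbb R^d$. With probability at least $1-n^{-2}$, inequality (1.1) holds simultaneously for all $q\le\bar q$, all regions $S$ of order $q$, and all $k\le\bar k$. The constant $C$ depends only on $d$ and $q$.*

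The choice $\bar q=\bar k=n$ gives an estimator with no tuning parameter. If instead $\bar q$ is fixed and $\bar k=\lceil(\log n)^{1/d}\rceil$, there are only $n^{O(1)}$ candidates. The algorithm then takes polynomially many steps, counting each $d$-dimensional integral and each scalar root-finding as one step. From now on we assume only that $\bar k\ge(\log n)^{1/d}$ and that $\bar q$ is at least the value named in each theorem.

The argument also answers Marron and Ruppert's question literally. Let $\tilde f_1,\dots,\tilde f_M$ be densities computed from a separate sample, for example by their three algorithms over a grid of bandwidths. Glue the restrictions of these densities, and of the zero function, to the sets in $\mathcal L_q$. By Theorem 1 and Lemma 1 of the Appendix, the error on every region of order $q$ is, with high probability, at most $100\min_lH_S^2(\tilde f_l,f)+C\log(nM)/n$.

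Neither the logarithm nor the mean-square form of (1.1) can be improved.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every estimator $\tilde f\ge0$.*

*(a) For some density $f$ and some box $S$ on which $f$ is constant, $\mathbf EH_S^2(\tilde f,f)\ge c(\log n)/n$.*

*(b) Let $d\ge2$ and $2<p\le\infty$. For some density $f$ and some box $S$ on which $f$ is constant, with $P(S)\ge1/5$,*
$$\mathbf E\big\|(\tilde f/f)^{1/2}-1\big\|_{L_p(S,\,dx/|S|)}\ge c\,n^{-1/p}.$$

**4. Polynomial transformations.** For $s>0$, let $[u]_s$ be the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of the derivatives of $u$ of order $\lceil s\rceil-1$. Let $\|u\|_s$ be $[u]_s$ plus the supremum norms of $u$ and its derivatives up to that order. Put

$$\sigma=\frac{s}{2s+d},\qquad \omega_n(y)=\min\Big\{1,\ (ny)^{-\sigma}+\Big(\frac{\log n}{ny}\Big)^{1/2}\Big\}.$$

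A *transformation* of a region $S$ of order $q$ is a map $g:S\to[0,1]^l$, with $l\le q$, whose components are polynomials of degree at most $q$. It need not be one-to-one, and its derivatives may be arbitrarily large. Call $S$ an *$(s,L)$-cell* if, on $S$, $\log f$ is a constant plus $u\circ g$, where $g$ is a transformation and $\|u\|_s\le L$ on $[0,1]^l$.

**Theorem 4.** *Let $\bar q\ge3q$. On the event of Theorem 2, the following hold for all regions of order $q$.*

*(a) If $\sqrt f=u\circ g$ on $S$, where $g$ is a transformation and $[u]_s\le L$ on $[0,1]^l$, then*
$$H_S^2(\hat f,f)\le C\Big\{(L^2|S|)^{1-2\sigma}n^{-2\sigma}+\frac{\log n}n\Big\},\qquad C=C(d,q,s).$$

*(b) For any countable family of $(s,L)$-cells $S_i$,*
$$\|\hat f-f\|_1\le C\sum_iP(S_i)\,\omega_n\{P(S_i)\}+2P\Big(\mathbb R^d\setminus\bigcup_iS_i\Big),\qquad C=C(d,q,s,L).\tag{4.1}$$

For example, let $f$ be positive on $[0,1]$ with two bounded derivatives there, and arbitrary elsewhere. Take $S=(0,h)$ and $g(x)=x/h$. By (a), the mean squared error of $\hat f^{1/2}$ over $(0,h)$ has the interior order $n^{-4/5}$ whenever $n^{-1/5}\log n\le h\le1$.

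In (4.1) each local error is weighted by its own probability. This is what gives the correct rate at a pole. Passing through a single global Hellinger bound would replace the boundary term of the next theorem by its square root.

**5. Poles at unknown boundaries.** Fix $0<s\le\gamma$, $a>0$, $L\ge1$ and an integer $r\ge1$.

**Condition 1.** *There are functions on $[0,1]^d$ with $\|h\|_s,\|\alpha_i\|_s,\|b_i\|_\gamma\le L$ such that*
$$f(x)=e^{h(x)}\prod_{i=1}^rb_i(x)^{\alpha_i(x)}\quad\text{on }\{x\in(0,1)^d:\ b_1(x)>0,\dots,b_r(x)>0\},$$
*and $f=0$ elsewhere. Moreover, $\Pr\{\min_ib_i(X_1)\le t\}\le Lt^a$ for all $t>0$.*

All these functions are unknown. The exponents may change sign, and the boundary may be singular. For a pole of constant order $\alpha$ on a regular boundary, $a=\alpha+1$. The next condition is optional. It makes each face regular but still allows corners and cusps.

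**Condition 2.** *$\gamma>1$, and $|b_i|+|\nabla b_i|\ge1/L$ on $[0,1]^d$ for every $i$.*

**Theorem 5.** *Let $\mathcal G$ be the class defined by Condition 1, and put $D=d$. Alternatively, let $\mathcal G$ be defined by Conditions 1 and 2, and put $D=d-1$. Set*
$$\tau=\frac{a\gamma}{a\gamma+D}.$$
*If $\bar q\ge3\max(2d+2r,\lceil\gamma\rceil)$, then*
$$\sup_{f\in\mathcal G}\mathbf E\|\hat f-f\|_1\le C\big\{n^{-\sigma}+(\log n)^{(r+3)/2}n^{-\tau}\big\}.$$
*If $L$ is sufficiently large, every estimator has maximum risk over $\mathcal G$ at least $c(n^{-\sigma}+n^{-\tau})$. The constants depend only on $d,s,\gamma,a,r,L$.*

Thus unknown boundaries and poles cost only a constant factor when $a\gamma(s+d)>sD$. They cost a power of $n$ when the inequality is reversed.

In Marron and Ruppert's setting, with power singularities times a smooth positive factor, we have $D=0$. So $\hat f$ attains $n^{-\sigma}$ for all integrable powers, even with unknown endpoints. In any dimension, if the $b_i$ are infinitely differentiable, we may take $\gamma$ large. With $\bar q=n$, Condition 1 for any $a>0$ then gives the rate $n^{-\sigma}$, however singular the boundary.

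**6. Densities with general support.** Marron and Ruppert interpret a transformation as a local bandwidth. In $\mathbb R^d$ this becomes a measurable field of invertible matrices $B(x)$ on an open set $\Omega$. Put $I=(-1,1)^d$ and $U(x)=x+B(x)I$. Matrix norms are induced by the maximum norm.

**Condition 3.** *For every $x\in\Omega$ we have $U(x)\subset\Omega$. For $y\in U(x)$, both $\|B(x)^{-1}B(y)\|$ and $\|B(y)^{-1}B(x)\|$ are at most $\Lambda$.*

Let $\mathcal F(B,s,L)$ consist of the densities that vanish off $\Omega$ and have the following property. For each $x\in\Omega$, the function $u\mapsto\log f(x+B(x)u)$ on $I$ is a constant plus a function of norm $\|\cdot\|_s\le L$. No bound on $f$ or on its tails is imposed. Define

$$\mu(x)=f(x)\,|\det B(x)|,\qquad \Psi_n(f)=\int_\Omega f(x)\min\big[1,\{n\mu(x)\}^{-\sigma}\big]\,dx .$$

**Theorem 6.** *Assume Condition 3, $f\in\mathcal F(B,s,L)$ and $\bar q\ge6d$. The constants below depend only on $d,s,L,\Lambda$.*

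*(a) On the event of Theorem 2,*
$$\|\hat f-f\|_1\le C\int_\Omega f\,\omega_n(\mu)\le C'(\log n)^\sigma\,\Psi_n(f).$$

*(b) Every estimator, even one that knows $\Omega$, $B$ and $f$, has maximum $L_1$ risk at least $c\Psi_n(f)$ over the densities in $\mathcal F(B,s,L+1)$ lying between $f/2$ and $2f$.*

Since $\hat f$ does not use $B$, part (a) applies to whichever field suits $f$ best. If $\int f\mu^{-\sigma'}<\infty$ for some $\sigma'\in(\sigma,1/2]$, the middle bound is $O(n^{-\sigma})$, with no logarithm. With $B(x)$ proportional to $1+|x|$, this includes every multivariate Student density.

Now let $\Omega$ be bounded and convex, and put $M(x)=(\Omega-x)\cap(x-\Omega)$. Let $B_\Omega(x)$ be the positive definite matrix that maps the Euclidean ball of radius $2\sqrt d$ onto the largest ellipsoid in the closure of $M(x)$. John's theorem gives

$$2B_\Omega(x)I\subset M(x)\subset2d\,B_\Omega(x)I.\tag{6.1}$$

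Hence $\mu(x)\asymp f(x)|M(x)|$.

**Theorem 7.** *The field $B_\Omega$ satisfies Condition 3 with $\Lambda=2d$. For each $s$ there is a kernel estimator $\tilde f$, not depending on $\Omega$, such that*
$$\mathbf E\|\tilde f-f\|_1\le C(d,s,L)\,\Psi_n(f)$$
*for every bounded open convex $\Omega$ and every $f\in\mathcal F(B_\Omega,s,L)$.*

So $\Psi_n(f)$ is the exact order of the local minimax risk in Theorem 6(b), whether or not the convex support is known. For $f\propto(1-|x|^2)^{a-1}$ on the unit ball, $|M(x)|\asymp(1-|x|)^{(d+1)/2}$. Then $\Psi_n(f)\asymp n^{-\sigma}+n^{-2a/(2a+d-1)}$ whenever the two exponents differ.

**7. Related work and concluding remarks.** Local polynomials correct boundary bias automatically for univariate densities that are smooth up to the endpoint (Cheng, Fan and Marron, 1997; Cattaneo, Jansson and Ma, 2020). Berry and Sauer (2017) treat an unknown smooth boundary. Bertin and Klutchnikoff (2026) give pointwise minimax rates for smooth densities on known irregular domains. These results do not cover poles. The exponent $\tau$ with $D=d-1$ corresponds to the rates for estimating the support itself found in the plane by Härdle, Park and Tsybakov (1995); see also Hall, Nussbaum and Stern (1997).

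Oracle inequalities valid for every density are known for *global* losses (Birgé, 2006; Baraud, Birgé and Sart, 2017). Efficient versions exist for univariate piecewise polynomials (Chan et al., 2014) and for axis-parallel histograms (Diakonikolas, Li and Schmidt, 2018). A global bound is uninformative about a smooth region if $f$ is rough elsewhere. Goldenshluger and Lepski (2014) obtain pointwise oracle inequalities for axis-parallel kernels. Cai and Low (2005) study risk over shrinking intervals in white noise.

The closest result to Theorem 2 is that of Chatterjee and Goswami (2023), who use sleeping experts to obtain simultaneous local bounds in lattice regression. There the design point reveals which experts are active before the response is seen, and no normalization is required. To our knowledge, Theorem 2 is the first bound of this kind for arbitrary densities, and the first for densities over regions of arbitrary orientation and shape.

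Several ingredients are borrowed.

- Sleeping experts come from Freund et al. (1997) and Blum and Mansour (2007). Successive forecasts are averaged as in Yang (2000).
- The score $\psi_j$ appears in Suresh (2021) and resembles the scores of $\rho$-estimation.
- Shrinking nets go back to Le Cam; see Birgé (2006). Giving each piece about $\log n$ parameters is the device of block thresholding.
- Lemma 1 is a random sampling argument in the manner of Clarkson (1987), and Theorem 3(a) follows Brown and Low (1996).
- Condition 3 is Hörmander's slow variation. For the Macbeath regions $M(x)$ and their relation to floating bodies, see Bárány and Larman (1988).

Algorithm A is a theoretical construction. Its constants and the exponent in its operation count are large, and we report no simulations. We do not know whether the logarithms in Theorems 5 and 6 are needed.

## APPENDIX—Proofs of Theorems 1–7

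**Proof of Theorem 1.** The function $W$ takes finitely many values. Let $W_*$ be its essential infimum. On $(-W_*,\infty)$, the map $\kappa\mapsto\int Q/(W+\kappa)$ is continuous and nonincreasing, and it tends to zero at infinity. If it takes the value one, use that $\kappa$ and $\lambda=Q/(W+\kappa)$.

Otherwise, monotone convergence shows that $Q=0$ almost everywhere on $\{W=W_*\}$ and that $\int_{W>W_*}Q/(W-W_*)\le1$. Take $\kappa=-W_*$ and $\lambda=Q/(W+\kappa)$ on $\{W>W_*\}$. Spread the remaining mass uniformly over a bounded part of $\{W=W_*\}$ of positive measure. This solves (2.1).

We next show that the total weight never increases. By (2.1),
$$\sum_jw_j\int_{S_j}(\phi_j-\lambda)=\int(Q-W\lambda)=\kappa.$$
Where $\lambda>0$, we have $\psi_j\le(\phi_j-\lambda)/(2\lambda)$ on $S_j$, so $\sum w_j\psi_j\le\kappa/2$. Where $\lambda=0$, every $\phi_j$ vanishes, so $\sum w_j\psi_j=-W\le\kappa/2$. Hence $\sum w_jG_j\le0$ almost surely. Writing $\eta=1/80$, we conclude that
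$$\prod_t(1+\eta G_{j,t})\le1/\pi_j.\tag{A.1}$$

Fix $j$ and drop it from the notation. On $S$ put $u=\sqrt f-\sqrt\phi$ and $\Delta=(\phi+\lambda)\psi^2$. Let $A=\int_Su^2$ and $T_t=\int_S\Delta$. We have
$$\phi\psi-\tfrac12(\phi-\lambda)=\tfrac12\Delta,\qquad \phi\psi^2\le\Delta,\qquad|\psi|\le1 .$$
Since $f-\phi=u^2+2u\sqrt\phi$,
$$(f-\phi)\psi\ge-u^2-2|u|\sqrt\Delta\ge-5u^2-\Delta/4.$$
Let $\mathbf E_t$ denote expectation given $Y_1,\dots,Y_{t-1}$. The last two displays give $\mathbf E_tG\ge T_t/4-5A$.

Also $\int f\psi^2\le2A+2T_t$. By the Cauchy–Schwarz inequality, $\{\int_S(\phi-\lambda)\}^2\le2T_t$. Thus $\mathbf E_tG^2\le4A+5T_t$.

Now $|G|\le3/2$, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Therefore
$$\mathbf E_t(1+\eta G)^{-1}\le\exp\{-\eta(T_t/8-6A)\}.$$
Iterating and using (A.1),
$$\mathbf E\exp\Big\{\eta\sum_t(T_t/8-6A)\Big\}\le1/\pi .$$
By Markov's inequality, outside an event of probability $\delta\pi$,
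$$\frac1m\sum_tT_t\le48A+\frac{640}m\log\frac1{\delta\pi^2}.$$
Finally, $(\sqrt\phi-\sqrt\lambda)^2$ is at most $\Delta$ and is convex in $\lambda$. So $H_S^2(\bar\lambda,f)\le2A+2m^{-1}\sum_tT_t$. A union bound over $j$ completes the proof. ∎

**Lemma 1.** *Suppose that $q$ is not skipped in Algorithm A. With probability at least $1-2^{-q-1}n^{-2}$, every nonempty region $S$ of order $q$ satisfies, up to null sets,*
$$S_0\subset S\subset S_0\cup S_1\cup\dots\cup S_l.$$
*Here $S_0,\dots,S_l\in\mathcal L_q$, the set $S_0$ is bounded, $l\le q\nu^2$, and $P(S_j)\le C(d,q)(\log n)/n$ for $j\ge1$.*

**Proof.** A nonzero polynomial vanishes only on a null set. So, almost surely, evaluations at any $\nu$ observations are linearly independent. Each set of $\nu-1$ observations then determines exactly two anchored polynomials, $\pm z$.

Call $\{z>0,\,z'<0\}$ a *wedge* if $z$ and $z'$ are anchored. Wedges belong to $\mathcal L_q$, and there are at most $4n^{2\nu-2}$ of them. Each is determined by at most $2\nu-2$ observations, leaving at least $n/6$ others in the first half. By conditioning on the determining observations, the chance that some wedge has probability above $\epsilon$ and contains no first-half observation is at most $4n^{2\nu-2}e^{-n\epsilon/6}$. For $\epsilon=C(\log n)/n$, this is at most $2^{-q-1}n^{-2}$.

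Let $v$ be a polynomial defining $S$. For $i\le n/2$, choose signs $\xi_i$ with $\xi_iv(X_i)\ge0$. Consider the cone
$$\{z:\ \deg z\le q,\ \xi_iz(X_i)\ge0\text{ for all }i\le n/2\}.$$
It is polyhedral and contains no line. Each extreme ray has $\nu-1$ independent active constraints, so it is generated by an anchored polynomial. By Carathéodory's theorem, $v$ is a positive combination of at most $\nu$ such generators $z_j$.

Consequently $\{\text{all }z_j>0\}\subset\{v>0\}$. Up to a null set, the difference is covered by the wedges $\{z_j>0,\,z_{j'}<0\}$. These contain no first-half observation, because all the $z_j$ lie in the cone. Intersecting over the $q$ polynomials defining $S$ proves the lemma. ∎

**Proof of Theorem 2.** If $q$ is skipped, then $n$ is bounded in terms of $d$ and $q$, and (1.1) is trivial.

An integer vector of Euclidean length at most $40\sqrt N$ has $\ell_1$ norm at most $40N$. There are at most $2^N\binom{41N}{N}\le e^{6N}$ such vectors. Hence the weights in Step (3) sum to at most one. They also satisfy $\log(1/\pi)\le C(k^d+\log n)$.

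Apply Theorem 1 in each round, conditionally on the earlier data, with $\delta=n^{-3}$. Apply Lemma 1 for each $q$. The total failure probability is at most $n^{-2}$.

Fix $S\in\mathcal L_q$ and $k$. Let $p^*$ be the projection of $\sqrt f$ on $V$. Put $\beta=\|\sqrt f-p^*\|^2$ and $e_i=H_S(\hat f_i,f)$. In round $i$ we have $\|p^*-p_0\|\le e_{i-1}\le\sqrt2$. Some available radius satisfies
$$e_{i-1}\le\rho\le\max(2e_{i-1},\,2^{1-R}).$$
Round the coordinates of $p^*-p_0$ toward zero. This gives a lattice point used in Step (3), within $\rho/40$ of $p^*$. Since $\|p^*\|\le1$, its projection $p$ on the unit ball is at least as close to $p^*$. Thus
$$H_S^2(p^2,f)\le\|p-\sqrt f\|^2=\beta+\|p-p^*\|^2\le\beta+(e_{i-1}^2+4^{-R})/400.$$
Theorem 1 now yields
$$e_i^2\le\tfrac14e_{i-1}^2+100\beta+C(k^d+\log n)2^{-i}.$$
Since $e_0\le1$ and $2^R>n/8$, iteration gives
$$H_S^2(\hat f,f)\le\tfrac{400}3\beta+C(k^d+\log n)/n.\tag{A.2}$$
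Here $\beta\le P(S)$ always, and $\beta=\beta_k(S)$ if $S$ is bounded.

For an arbitrary region $S$, use Lemma 1. Apply (A.2) to $S_0$, noting that $\beta_k(S_0)\le\beta_k(S)$. Apply it with $k=0$ to $S_1,\dots,S_l$. Adding these bounds gives (1.1). ∎

The lower bounds use the following standard form of the Le Cam and Assouad arguments. We write $H^2$ for $H^2_{\mathbb R^d}$.

**Lemma 2.** *If $H^2(f_0,f_1)\le1/n$, then $\int\min(f_0^{\otimes n},f_1^{\otimes n})\ge1/8$. Further, let $f_\theta$, $\theta\in\{0,1\}^N$, be densities, and let $A_1,\dots,A_N$ be disjoint. Suppose that changing $\theta_i$ changes $f_\theta$ only on $A_i$, by at least $\delta_i$ in $L_1$ and at most $1/n$ in $H^2$. Then every estimator has maximum $L_1$ risk at least $\sum\delta_i/16$.*

**Proof.** The affinity of the product densities is at least $(1-1/(2n))^n\ge1/2$. The integral of their minimum is at least half the squared affinity. For $\theta,\theta'$ differing only at $i$, the two losses on $A_i$ sum to at least $\delta_i$. The two risks on $A_i$ therefore sum to at least $\delta_i/8$. Average over $\theta$ and add over $i$. ∎

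**Proof of Theorem 3.** (a) Let $\epsilon$ be the supremum of the risks in question. Cut the unit cube into $N=\lceil4n/\log n\rceil$ slabs $S_i$ of volume $v=1/N$. Let $f_0$ be uniform on the cube. Let $f_i$ equal $2$ on $S_i$ and $(1-2v)/(1-v)$ on the rest of the cube. Under $f_0$, the sample likelihood ratio has second moment $\{1+v/(1-v)\}^n\le n^{1/2}$.

Suppose that $\epsilon\le v/50$. The event $H^2_{S_i}(\tilde f,f_i)\le v/25$ then has probability at least $1/2$ under $f_i$. By the Cauchy–Schwarz inequality, it has probability at least $n^{-1/2}/4$ under $f_0$. On this event $H^2_{S_i}(\tilde f,f_0)\ge v/25$, since $\sqrt2-1>2/5$. Summing over $i$, the risk under $f_0$ on the whole cube is at least $n^{-1/2}/100$. Hence $\epsilon\ge\min(v/50,\,n^{-1/2}/100)$, which proves (a).

(b) Take $S_0=(0,n)\times(0,1)^{d-1}$ and $S_1=(0,1)\times(0,n)\times(0,1)^{d-2}$. Put
$$f_0=\frac{1_{S_0}+4\cdot1_{S_1\setminus S_0}}{5n-4},\qquad f_1=\frac{1_{S_0\setminus S_1}+4\cdot1_{S_1}}{5n-1}.$$
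Then $f_i$ is constant on $S_i$ and gives it probability at least $1/5$. Also $H^2(f_0,f_1)\le4/(5n-1)\le1/n$.

On $S_0\cap S_1$, the quantities $\sqrt{f_0}$, $\sqrt{f_1}$ and their difference all have order $n^{-1/2}$. This intersection is a fraction $1/n$ of each box. So the losses for $(f_0,S_0)$ and $(f_1,S_1)$ sum to at least $cn^{-1/p}$, and Lemma 2 applies. ∎

**Proof of Theorem 4.** We use two classical facts. First, $m\ge d$ polynomials of degree at most $q$ on $\mathbb R^d$ realize at most $(4eqm/d)^d$ strict sign patterns (Warren, 1968). Second, on a cube of side $\ell$ and for $k'\ge s$, a function $u$ is uniformly within $C[u]_s(\ell/k')^s$ of a polynomial of degree at most $k'$ (Jackson's theorem; Timan, 1963, Chapter 5).

(a) Put $k=\lfloor(\log n)^{1/d}\rfloor$ and $k'=\lfloor k/q\rfloor$. If $k'<s$, then $n$ is bounded and the claim is trivial. We may discard constant components of $g$, so that the level sets of each component are null.

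Divide $[0,1]^l$ into $M^l$ equal open cubes. Their preimages in $S$ are regions of order $3q$ and cover $S$ up to a null set. Warren's bound for the polynomials $g_i-j/M$ shows that at most $CM^d$ preimages are nonempty.

On each preimage, compose $g$ with the Jackson polynomial of $u$. The result has degree at most $k$ and is within $CL(Mk)^{-s}$ of $\sqrt f$. Since $k^d\asymp\log n$, summing (1.1) gives
$$H_S^2(\hat f,f)\le C\big\{L^2|S|(Mk)^{-2s}+(Mk)^d/n\big\}.$$
Take $M$ to be the least positive integer with $Mk\ge(nL^2|S|)^{1/(2s+d)}$.

(b) On a cell, $\sqrt f=e^{c_0/2}e^{u/2}\circ g$ for a constant $c_0$. Here $[e^{u/2}]_s\le C$ and $e^{c_0}|S|\le CP(S)$. So (a) holds with $L^2|S|$ replaced by $CP(S)$. Since $(f-\hat f)_+\le2\sqrt f\,|\sqrt f-\hat f^{1/2}|$,
$$\int_S(f-\hat f)_+\le\min\big\{P(S),\ 2P(S)^{1/2}H_S(\hat f,f)\big\}\le CP(S)\,\omega_n\{P(S)\}.$$
Both $f$ and $\hat f$ integrate to one, so $\|\hat f-f\|_1=2\int(f-\hat f)_+$. This proves (4.1). ∎

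**Proof of Theorem 5.** *Upper bound.* For nonnegative integers $j_1,\dots,j_r$, put $t_i=L2^{-j_i}$. The shells $\{t_i/2<b_i\le t_i\text{ for all }i\}$ cover the support. Call $J=\max j_i$ the level of the shell.

For a shell of level $J$, tile the unit cube by cubes of side $\ell\asymp2^{-J/\gamma}$. On a tile with corner $x_0$, put $u=(x-x_0)/\ell$. Write $b_i=p_i+e_i$, where $p_i$ is the Taylor polynomial of degree $\lceil\gamma\rceil-1$. Choose the constant in $\ell$ so that $\|e_i\|_\gamma\le t_i/8$ as a function of $u$.

For each open tile meeting the shell, let $S$ be the part of the tile where $t_i/4<p_i<2t_i$ for all $i$. It contains the part of the shell in that tile, and on it $t_i/8<b_i<3t_i$. With $y_i=p_i/t_i$,
$$\log f=h+\sum_i\alpha_i\log t_i+\sum_i\alpha_i\log\{y_i+e_i(u)/t_i\}\quad\text{on }S.$$

Regard the right side as a function of $(u,y)\in[0,1]^d\times[1/4,2]^r$. The first and third terms have bounded norm $\|\cdot\|_s$. The second is a constant plus a function of norm $O\{(J+1)\ell^{\min(s,1)}\}=O(1)$. After rescaling $y$, it follows that $S$ is an $(s,C)$-cell of order $\max(2d+2r,\lceil\gamma\rceil)$.

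Each point lies in a bounded number of these cells. Those of level $J$ lie in $\{\min b_i\le3L2^{-J}\}$, so their probabilities sum to at most $C2^{-aJ}$.

There are at most $C(J+1)^r2^{JD/\gamma}$ cells of level $J$. This is immediate for $D=d$. Under Condition 2, a tile meeting the shell lies in $\{|b_i|\le C\ell\}$ for an index with $j_i=J$. That set has volume $O(\ell)$. Indeed, the unit cube splits into boundedly many cubes, on each of which either $b_i$ or one of its partial derivatives is bounded away from zero. So each shell meets $O(\ell^{1-d})$ tiles.

Put $z_J=2^{J(a+D/\gamma)}$, so that $2^{-aJ}=z_J^{-\tau}$. Use (4.1) with the levels for which $z_J\le n$. The uncovered probability is $O(n^{-\tau})$. By Hölder's inequality, level $J$ contributes at most
$$C(J+1)^{r/2}z_J^{-\tau}\big\{(z_J/n)^\sigma+(\log n)^{1/2}(z_J/n)^{1/2}\big\}.$$
For $\chi\in\{\sigma,1/2\}$, the sum of $(J+1)^{r/2}z_J^{-\tau}(z_J/n)^\chi$ over these levels is $O(n^{-\chi})$ if $\chi<\tau$. Otherwise it is $O\{(\log n)^{r/2+1}n^{-\tau}\}$. Since $(n^{-1}\log n)^{1/2}=O(n^{-\sigma})$, the bound follows. The exceptional event adds at most $2n^{-2}$.

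*Lower bound.* Take every $b_i\equiv1$. Perturb the uniform density as in the proof of Theorem 6(b), with the unit cube as the only box to be subdivided. This gives $cn^{-\sigma}$.

It remains to treat $\tau<\sigma$, which forces $D\ge1$ and $a<1$. Set $b_2=\dots=b_r=1$. Take order $\ell^{-D}$ pairs of cubes of side $\ell$ in $(0,1/2)^D$, all disjoint. In the $i$th pair, let $\theta_i$ select one cube. Place in it a rescaled copy, of height $\ell^\gamma$, of a fixed smooth nonnegative bump. The sum $Z_\theta$ of these bumps has $\|Z_\theta\|_\gamma\le C$. On the unit cube define $f_\theta$ as follows.

- If $D=d-1$, take $b_1=x_d-\frac12+Z_\theta(x_1,\dots,x_{d-1})$ and $f_\theta\propto b_1^{a-1}1\{b_1>0\}$.
- If $D=d$, take $b_1=b_0+Z_\theta$ and $f_\theta\propto b_1^a$, where $b_0$ is a fixed smooth nonnegative bump in $(1/2,1)^d$.

By translation invariance, the normalizing constant does not depend on $\theta$. It is bounded above and below, and the required conditions hold for large $L$.

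Changing $\theta_i$ changes $f_\theta$ only over the $i$th pair, by an amount of order $\ell^{D+a\gamma}$ in $L_1$. In the second case this follows by scaling. In the first, a shift by $z\le1/2$ changes the profile in $x_d$ by between $z^a/a$ and $2z^a/a$. The change in $H^2$ is no larger than that in $L_1$. With $\ell=cn^{-1/(D+a\gamma)}$, Lemma 2 gives a lower bound of order $\ell^{a\gamma}\asymp n^{-\tau}$. ∎

**Proof of Theorem 6.** Put $\epsilon=(1+\Lambda^2)^{-1}$. Choose a maximal disjoint family of sets $U_i'=x_i+\epsilon B(x_i)I$. It is countable.

For any $x\in\Omega$, the set $x+\epsilon B(x)I$ meets some $U_i'$. Condition 3 at a common point gives $\|B(x_i)^{-1}B(x)\|\le\Lambda^2$, and hence $x\in U(x_i)$. So the windows $U(x_i)$ cover $\Omega$. Writing $\mu_i=\mu(x_i)$, we have
$$\mu(x)\asymp\mu_i\asymp P\{U(x_i)\}\asymp P(U_i')\qquad\text{for }x\in U(x_i).\tag{A.3}$$

(a) Each $U(x_i)$ is an $(s,C)$-cell of order $2d$, with an affine transformation. Apply (4.1). By (A.3) and the disjointness of the $U_i'$, the sum is at most $C\int f\omega_n(\mu)$. The second inequality follows from $\sigma<1/2$.

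(b) Divide $U_i'$ into $M_i^d$ equal boxes, where $M_i=\lceil(n\mu_i)^{1/(2s+d)}\rceil$. In each box take affine copies $\zeta_1,\zeta_2$ of two fixed smooth nonnegative bumps with disjoint supports. Put $\zeta=\zeta_1-b\zeta_2$, with $b$ chosen so that $\int f\zeta=0$. Since $f$ varies by a bounded factor on $U_i'$, we have $b\asymp1$.

For finitely many $i$, multiply $f$ on each box by $1\pm c_1M_i^{-s}\zeta$, with a free choice of signs. If $c_1$ is small, the results are densities between $f/2$ and $2f$.

They also belong to $\mathcal F(B,s,L+1)$. Indeed, if $U_i'$ meets $U(x)$, then $\|B(x_i)^{-1}B(x)\|\le\Lambda^2$. So each relevant perturbation has norm $O(c_1)$ in the coordinates of $U(x)$. The supports are disjoint, so the same is true of their sum and of the logarithm of one plus that sum.

Changing one sign changes the density by at most $Cc_1^2\mu_iM_i^{-d-2s}\le1/n$ in $H^2$, and by at least $c\mu_iM_i^{-d-s}$ in $L_1$. Apply Lemma 2 and let the finite set of indices increase. The maximum risk is at least
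$$c\sum_i\mu_iM_i^{-s}\ge c'\sum_i\mu_i\min\{1,(n\mu_i)^{-\sigma}\}\ge c''\Psi_n(f),$$
where the last step uses (A.3) and the covering. ∎

**Proof of Theorem 7.** If $y\in U(x)$, then $y=x+v/2$ with $v\in M(x)$. We have the identities
$$y\pm\tfrac12u=\tfrac12(x+v)+\tfrac12(x\pm u),\qquad x\pm\tfrac23u=\tfrac23(y\pm u)+\tfrac13(x-v).$$
By convexity, they show that $\frac12M(x)\subset M(y)\subset\frac32M(x)$. With (6.1), this gives Condition 3 with $\Lambda=2d$.

Let $\hat\Omega\subset\Omega$ be the interior of the convex hull of the first half of the sample. For $x\in\hat\Omega$, put $\hat B=B_{\hat\Omega}(x)/d$. By (6.1), $x+\hat BI\subset U(x)$. Let $N$ be the number of first-half observations in $x+\hat BI$, and put $h=(1+N)^{-1/(2s+d)}$.

Take a bounded kernel $K$ on $I$ that reproduces polynomials of degree less than $s$. Let $f^*(x)$ be the average, over the second half of the sample, of
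$$\frac{K\{\hat B^{-1}(X_j-x)/h\}}{h^d\det\hat B}.$$
Put $f^*=0$ off $\hat\Omega$.

Condition on the first half. Because the window lies in $U(x)$, we always have $\mathbf E|f^*(x)|\le Cf(x)$. For $x\in\hat\Omega$, the usual bias and variance calculation also gives
$$\mathbf E|f^*(x)-f(x)|\le Cf(x)\big[h^s+\{nh^df(x)\det\hat B\}^{-1/2}\big].\tag{A.4}$$

Now fix $x\in\Omega$ with $n\mu(x)\ge1$, and divide $U(x)$ into $(8d^2)^d$ equal boxes. By Chernoff's bound, outside an event of probability $Ce^{-cn\mu(x)}$, each box contains between half and twice its expected number of first-half observations.

In that case the corner boxes are occupied, so $\hat\Omega\supset x+\frac12B_\Omega(x)I$. By (6.1), $\hat BI\supset(4d^2)^{-1}B_\Omega(x)I$, and so the window contains one of the boxes. Thus $\det\hat B\asymp\det B_\Omega(x)$ and $N\asymp n\mu(x)$. The right side of (A.4) is then at most $Cf(x)\{n\mu(x)\}^{-\sigma}$.

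On the exceptional event, and when $n\mu(x)<1$, use the bound $Cf(x)$. Integrating over $x$ gives $\mathbf E\|f^*-f\|_1\le C\Psi_n(f)$. Let $\tilde f$ be the normalized positive part of $f^*$, or any density if that part vanishes. This at most doubles the $L_1$ error. ∎
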